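# THE COST OF LIMITED ADAPTIVITY IN BLACK-BOX VaR AND CVaR ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a class of distributions with Weibull-type tails, Deo and Murthy estimate Value at Risk and Conditional Value at Risk at level $\beta$ from $\beta^{-o(1)}$ samples, using a distribution-free transformation and one round of density evaluations. This paper determines what becomes of that guarantee under power-law tails. We study a nonparametric class of approximately self-similar densities on $\mathbb R^d$ with known tail index $\alpha>1$, whose extremes may concentrate in codimension $m\ge1$, and losses of linear growth. For any fixed number $k$ of rounds, the optimal worst-case cost has order $\beta^{-m/(m+k\alpha)}$. Logarithmically many rounds reduce it to $O(\log^2(1/\beta))$. We also find the optimal variance exponent of parameter-independent transformations in two standard models, for a coordinate loss and almost every parameter. It is $\min\{1,(d-1)/\alpha\}$ in a one-factor model with $\alpha>2$, and $2\varrho^2/(1+\varrho^2)$ for shifted exponential marginals under a Gaussian copula with negative correlation $-\varrho$.

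## 1 INTRODUCTION

Value at Risk (VaR) and Conditional Value at Risk (CVaR) at level $\beta$ are determined by the worst $\beta$ fraction of the outcomes of a loss $L(X)$. Plain Monte Carlo needs order $1/\beta$ samples to see these outcomes at all. Importance sampling (IS) avoids this cost when its change of measure is designed for the model. Deo and Murthy (2021a) showed that the design step can sometimes be skipped. They push samples of $X$ outward through a map that does not depend on the distribution, and call the density only to compute likelihood ratios. For Weibull-type marginals, asymptotically homogeneous losses and copulas satisfying a large deviations condition, their sample requirement is $o(\beta^{-\varepsilon})$ for every $\varepsilon>0$.

Deo and Murthy (2021b, 2023) pose the problem of finding one transformation that serves a large class of models. The first of these papers also covers tail probabilities with heavy-tailed marginals, under a copula condition of the same kind. Deo and Murthy (2020) analyse dilations under a uniform regular variation condition on the density. For heavy-tailed factor models, Djehiche and Svensson (2007) and Pourbabaee and Shams Solari (2019) give estimators that use the factor structure explicitly.

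Existing negative results for IS address a different question. Glasserman and Wang (1997) exhibit failures of particular proposals, and Bassamboo et al. (2007) rule out state-independent proposals for heavy-tailed random walks. Chatterjee and Diaconis (2018) identify the sample size needed by a given proposal. In all three the distribution is known. Zhang et al. (2023) prove minimax bounds for extremal dependence in factor models, but from samples alone. We are not aware of earlier lower bounds for VaR or CVaR estimation from both samples and evaluations of an unknown density.

This paper proves such bounds. On a class of power-law densities described in Section 2, every algorithm that evaluates the density in $k$ rounds has worst-case cost at least of order $\beta^{-m/(m+k\alpha)}$, even if it knows the loss and seeks only a factor-two estimate (Theorem 2). Repeated dilation combined with splitting attains this bound up to a factor $O(k^2)$ (Theorem 1). On this class, therefore, a cost of $\beta^{-o(1)}$ is achievable if and only if the number of rounds tends to infinity.

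For transformations that do not depend on the unknown distribution, the obstruction already appears in familiar parametric models. Mixing independent Pareto or Student variables linearly destroys logarithmic efficiency for almost every loading (Theorem 3). Exponential marginals with an unknown shift and a negatively correlated Gaussian copula do the same (Theorem 4). In both cases we find the optimal variance exponent.

We note the sources of our tools. The likelihood ratio of a dilation is taken from Deo and Murthy (2020), and the variance calculation follows the branching analysis of splitting by Glasserman et al. (1999). Hiding one layer of a random instance from each round goes back at least to Nemirovski (1994). Lemma 1 is a standard maximal leakage estimate (see Issa et al. 2020), and the sampler in Section 5 is a defensive mixture (Hesterberg 1995).

**Notation:** $\|\cdot\|$ is the $\ell_\infty$ norm. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as the dimension, but never on $\beta$ or $k$. We write $A\asymp B$ for $cB\le A\le CB$.

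## 2 PROBLEM DESCRIPTION

Let $X$ have density $f$ on $\mathbb R^d$, $d\ge2$, and put $\bar F(u)=P(L(X)>u)$. The VaR and CVaR at level $\beta$ are
$$v_\beta=\inf\{u:\bar F(u)\le\beta\},\qquad C_\beta=\min_u\Big\{u+\frac1\beta\int_u^\infty\bar F(s)\,ds\Big\},\tag{1}$$
and the minimum is attained at $v_\beta$ (Rockafellar and Uryasev 2002).

**Algorithms with $k$ rounds.** A *$k$-round algorithm of cost $n$* receives at most $n$ independent samples of $X$. It then evaluates $f$ in $k$ batches, using at most $n$ points in total, whatever the answers. Each batch may depend on the samples, the earlier answers and a random seed. The algorithm knows $L$ and the parameters in Assumption 1 below. This is a continuous version of the dual access model of Canonne and Rubinfeld (2014). The algorithm of Deo and Murthy (2021a) uses one round, or two if its hyperparameter is first chosen on a grid by a pilot run.

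**Assumption 1** For some $\alpha>1$, $K\ge2$ and integer $1\le m\le d-1$, the following hold.

(i) $L(x)\le K(1+\|x\|)$. For $u\ge K$, we have $P(\|X\|>u)\le Ku^{-\alpha}$ and $\bar F(u)\ge K^{-1}u^{-\alpha}$.

(ii) For $\|x\|\ge K$ and $r\ge2$,
$$\int_{\|y\|\le1}r^{d+\alpha}f(r(x+y))\,dy\le Kf(x).$$

(iii) For the same $x$ and $r$,
$$\sup_{\|y\|\le1}r^{d+\alpha}f(r(x+y))\le Kr^mf(x).$$

An exactly self-similar tail satisfies $r^{d+\alpha}f(rx)=f(x)$. Condition (ii) asks for one side of this relation on average over unit cubes. Condition (iii) lets it fail pointwise by a factor $r^m$, as happens when the extremes stay within a bounded distance of a cone of codimension $m$.

**Example 1** Let $X=MW$, where $M$ is invertible and $W$ has independent Student coordinates with $\alpha$ degrees of freedom. Let $L$ be linear and nonzero. Then Assumption 1 holds with $m=d-1$ and $K$ large.

Indeed, the Student density satisfies $f_W(s)\asymp(1+|s|)^{-1-\alpha}$, and $L(X)$ is a sum of independent symmetric terms. This gives (i). Choose $D$ with $M^{-1}[-1,1]^d\subset[-D,D]^d$, and put $w=M^{-1}x$. Consider the integral and the supremum of $f_W(r(w_j+y))$ over $|y|\le D$. If $|w_j|\ge2D$, both are at most $Cr^{-1-\alpha}f_W(w_j)$. Otherwise they are at most $Cr^{-1}f_W(w_j)$ and $Cf_W(w_j)$, respectively. The first case occurs for some $j$ when $\|x\|$ is large, so multiplying over $j$ gives (ii) and (iii).

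## 3 THE PROPOSED SPLITTING ALGORITHM

Suppose the extremes lie in a tube of unit width and codimension $m$. A sample at distance $s$ from the origin locates the direction of the tube to within $1/s$. After dilation by $r$, it stays in the tube with probability of order $r^{-m}$. Algorithm 1 therefore tries about $r^m$ perturbed dilations of each point, lets the density decide which to keep, and repeats.

> **Algorithm 1: Repeated dilation for joint estimation of VaR and CVaR**
>
> **Input:** Level $\beta$, number of rounds $k$, parameters $\alpha,m,K$, and an accuracy constant $A\ge1$. Set
> $$r=\beta^{-1/(m+k\alpha)},\quad u_0=(2K\beta)^{-1/\alpha},\quad \tau=\frac{u_0}{4Kr^k},\quad N=\lceil Kr^m\rceil,\quad n_0=\lceil Akr^m\rceil.$$
>
> **1. Select the starting points:** Draw $n_0$ samples of $X$. Let $G_0$ consist of those with norm above $\tau$.
>
> **2. Dilate and thin:** For $j=1,\ldots,k$, each $x\in G_{j-1}$ independently proposes $N$ points $z=r(x+\eta)$, with $\eta$ uniform on $[-\frac12,\frac12]^d$. Each proposal enters $G_j$ independently with probability
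> $$\frac{r^{d+\alpha}f(z)}{Nf(x)}.$$
>
> **3. Compute VaR and CVaR:** Put $\hat P(B)=|G_k\cap B|/(n_0r^{k\alpha})$ and return
> $$\hat v=\inf\{u\ge u_0:\hat P(L>u)\le\beta\},\qquad \hat C=\min_{u\ge u_0}\Big\{u+\frac1\beta\int_u^\infty\hat P(L>s)\,ds\Big\}.$$

The values of $f$ on $G_0$ are requested in the first batch, so there are $k$ rounds. The loss is evaluated only on $G_k$ and may itself be a black box.

## 4 MATCHING BOUNDS FOR ALGORITHMS WITH $k$ ROUNDS

**Theorem 1** Fix $\alpha,m,d,K$ and $\varepsilon\in(0,\frac12)$. There are constants $c,A,C$ such that the following holds under Assumption 1 whenever $1\le k\le c\log(1/\beta)$. Run Algorithm 1, stopping it if its cost would exceed
$$Ck^2\beta^{-m/(m+k\alpha)}.$$
With probability at least $1-\varepsilon$, it returns estimates satisfying
$$v_{(1+\varepsilon)\beta}\le\hat v\le v_{(1-\varepsilon)\beta}\qquad\text{and}\qquad|\hat C-C_\beta|\le\varepsilon C_\beta.$$

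The lower bound applies to a much weaker requirement. Call an output *acceptable* if it lies in $[\frac12v_{2\beta},\,2C_{\beta/2}]$. For a positive loss this includes both estimates in Theorem 1, and any factor-two approximation of $v_\beta$ or $C_\beta$.

**Theorem 2** Fix $\alpha,m,d$, let $K$ be sufficiently large, and let $L(x)=\max_{i\le d-m}|x_i|$.

(a) There are $c,\beta_0>0$ such that the following holds for all $\beta<\beta_0$ and $k\ge0$. If a $k$-round algorithm has an acceptable output with probability at least $2/3$ for every $f$ satisfying Assumption 1, then its cost is at least
$$c\,\max\big\{\beta^{-m/(m+k\alpha)},\ \log(1/\beta)\big\}.$$

(b) Fix $k$, and for each $\beta$ take a $k$-round algorithm, with cost $o(\beta^{-m/(m+k\alpha)})$ as $\beta\to0$. There are a single multivariate regularly varying distribution satisfying Assumption 1 and a sequence $\beta_j\to0$ along which the output is unacceptable with probability greater than $1/3$.

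For fixed $k\ge1$, the two theorems agree up to a constant. With $d=10$, $m=9$ and $\alpha=3$, for instance, one round costs order $\beta^{-3/4}$ and three rounds cost order $\beta^{-1/2}$. Part (b) excludes an improvement even when the distribution is fixed before $\beta\to0$, which is the form of the guarantee of Deo and Murthy (2021a). With unrestricted adaptivity, the optimal cost lies between orders $\log(1/\beta)$ and $\log^2(1/\beta)$. We do not close this last gap.

## 5 OPTIMAL VARIANCE EXPONENTS IN TWO EXAMPLES

Theorem 2 concerns all algorithms on a nonparametric class. We now restrict the algorithms and obtain lower bounds in parametric models. Given a family of distributions, an *oblivious transformation* is a possibly randomized map $Z=T_\beta(X)$ that does not depend on which member generated $X$. It may depend on the family, the loss and $\beta$.

Let $Q$ be the law of $Z$, and $q$ the density of its absolutely continuous part. Take $g=\mathbf 1\{L>v_\beta\}$ for VaR and $g=(L-v_\beta)^+$ for CVaR. With $1/0=\infty$ and $0/0=0$, define
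$$R_\beta=\frac{\int g^2f^2/q}{\beta\,E[g(X)^2]},\qquad \gamma=\limsup_{\beta\to0}\frac{\log R_\beta}{\log(1/\beta)}.$$
The asymptotic variances of the IS and naive estimators are in the ratio $\mathrm{Var}_Q(gf/q)/\mathrm{Var}(g(X))$ (Sun and Hong 2010). Since $(Eg)^2\le\beta Eg^2$, this ratio lies between $\beta(R_\beta-1)$ and $\beta R_\beta/(1-\beta)$. Naive sampling thus has *variance exponent* $\gamma=1$, and Theorem 1 of Deo and Murthy (2021a) asserts $\gamma\le0$. Theorems 3 and 4 hold for both choices of $g$.

One transformation, $T_*$, attains both optimal exponents. It keeps $X$ with probability $1/2$, and otherwise draws a fresh point from
$$q_*(z)\propto(1+\|z\|)^{-d}\log^{-2}(e+\|z\|).$$

### 5.1 A one-factor model

Let $\alpha>2$. Let $W_1,\ldots,W_d$ be independent with common density $f_W(s)\le C(1+|s|)^{-1-\alpha}$, where $s^{1+\alpha}f_W(s)$ has a positive limit as $s\to+\infty$. Pareto and Student densities qualify. For an unknown loading $b=(b_2,\ldots,b_d)\in[0,1]^{d-1}$, put
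$$X=(W_1,\ W_2+b_2W_1,\ \ldots,\ W_d+b_dW_1),\qquad L(x)=x_1.$$

**Theorem 3** (a) For every oblivious transformation, all sufficiently small $\beta$ and all $\varepsilon\in(0,1)$, the bound
$$R_\beta\ge c\,\varepsilon\,\psi(\beta),\qquad \psi(\beta)=\begin{cases}\beta^{-(d-1)/\alpha},&d-1<\alpha,\\ [\beta\log(1/\beta)]^{-1},&d-1=\alpha,\\ \beta^{-1},&d-1>\alpha,\end{cases}$$
holds for all $b$ outside a set of measure at most $\varepsilon$. In particular, $\gamma\ge\min\{1,(d-1)/\alpha\}$ for almost every $b$.

(b) The transformation $T_*$ has $\gamma\le\min\{1,(d-1)/\alpha\}$ for every $b$.

When $d>\alpha+1$, no oblivious transformation gains more than a constant factor over naive sampling for most loadings. Here $v_\beta$ does not depend on $b$, so the bound also covers transformations that are told the threshold.

### 5.2 A Gaussian copula with negative correlation

Let $(Y,V)$ be standard bivariate normal with correlation $\varrho\in(0,1)$. For an unknown shift $a\in[0,1]$, put
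$$X_1=-\log\bar\Phi(Y),\qquad X_2=a-\log\Phi(V),\qquad L(x)=x_1.$$
Then $X_1$ and $X_2-a$ are standard exponential, and their copula is Gaussian with correlation $-\varrho$. For this loss, the map of Deo and Murthy (2021a) is
$$T_i(x)=x_i\,r_\beta^{\log(1+|x_i|)/\log(1+\|x\|)},\qquad r_\beta=h\log\log(1/\beta).\tag{2}$$

**Theorem 4** (a) Every oblivious transformation has $\gamma\ge2\varrho^2/(1+\varrho^2)$ for almost every $a$.

(b) The transformation $T_*$ has $\gamma\le2\varrho^2/(1+\varrho^2)$ for every $a$.

(c) For $a=0$ and any fixed $h>0$, the map (2) has $R_\beta\ge\beta^{-2\varrho^2/(1-\varrho^2)+o(1)}$. If $\varrho>1/\sqrt3$, the ratio of its variance to the naive variance tends to infinity.

Part (c) does not contradict Deo and Murthy (2021a), although they list normal distributions among their examples. Their Assumption 2 requires $-n^{-1}\log f(nx_n)$ to have the same limit along all sequences $x_n\to(1,0)$. By (8) below, the limit along $x_n=(1,e^{-\lambda^2n}/n)$ is $1-\lambda^2+(\lambda-\varrho)^2/(1-\varrho^2)$, which depends on $\lambda>0$. The assumption thus fails on the boundary of the orthant, and (c) shows that this failure matters. Their experiments use only nonnegative correlations.

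## 6 PROOFS

### 6.1 Proof of Theorem 1

Since $\beta=r^{-m-k\alpha}$, we have $\tau^\alpha=(2K)^{-1}(4K)^{-\alpha}r^m$. Choose the constant $c$ in the theorem so small that $r\ge2$ and $\tau\ge K$. Every proposal then satisfies $\|z\|\ge2\|x\|-1\ge\|x\|$. All points in the algorithm therefore have norm at least $K$, and (iii) shows that the acceptance probabilities are at most one. Moreover,
$$L(z)>u_0\quad\Longrightarrow\quad\|z\|>4\tau r^k-1\ge(\tau+1)r^k.\tag{3}$$

**The mean.** After $j$ proposals along a line of descent, $x$ has moved to $r^j(x+\zeta_j)$, where $\zeta_j=\sum_{i=1}^jr^{1-i}\eta_i$. We have $\|\zeta_j\|\le1$. The density of $\zeta_j$ is at most one, because that of $\eta_1$ is. By (iii), if $f$ vanishes at one point of the line, it vanishes at all later points. The acceptance probabilities therefore telescope, and the expected number of descendants of $x$ that lie in $B$ after $j$ generations is
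$$\frac{r^{j(d+\alpha)}}{f(x)}\,E\big[(f\mathbf 1_B)(r^j(x+\zeta_j))\big].\tag{4}$$
By (ii) with dilation $r^j$, this is at most $K$ for every $j$ and $B$.

Let $B\subset\{L>u_0\}$. Integrate (4), with $j=k$, against $f(x)\,dx$ over $\|x\|>\tau$. Points with $f(x)=0$ may be included in the resulting integral, by (iii). Substituting $z=r^k(x+\zeta_k)$ and using (3),
$$E\hat P(B)=E\int_Bf(z)\,\mathbf 1\{\|r^{-k}z-\zeta_k\|>\tau\}\,dz=P(B).$$

**The variance.** Let $D$ count the descendants in $G_k$ of one point of $G_0$. Classify ordered pairs of distinct descendants by their last common ancestor. Given that ancestor, its $N$ proposals generate independent families whose expected sizes sum to at most $K$. It therefore contributes at most $K^2$ pairs in expectation. Each of the generations $0,\ldots,k-1$ contains at most $K$ possible ancestors in expectation. Hence $ED^2\le K+kK^3$, and
$$\mathrm{Var}\,\hat P(B)\le\frac{K\tau^{-\alpha}(K+kK^3)}{n_0r^{2k\alpha}}\le\frac{Ckr^m}{n_0}\,\beta^2\le\delta^2\beta^2,\qquad\delta^2=\frac CA.$$

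**Accuracy.** Put $u_-=v_{(1+\varepsilon)\beta}$ and $u_+=v_{(1-\varepsilon)\beta}$. By (i), $\bar F(u_0)\ge2\beta$, so $u_->u_0$. Also
$$P(L\ge u_-)\ge(1+\varepsilon)\beta,\qquad P(L>u_+)\le(1-\varepsilon)\beta.$$
By Chebyshev's inequality, $\hat P(L\ge u_-)>\beta\ge\hat P(L>u_+)$ except with probability $2\delta^2/\varepsilon^2$. On this event $u_-\le\hat v\le u_+$.

Since $v_\beta\ge u_0$, the minimum in (1) may be restricted to $u\ge u_0$. By (i), $\bar F(u)\le Cu^{-\alpha}$ in this range. Therefore
$$E|\hat C-C_\beta|\le\frac1\beta\int_{u_0}^\infty\min\{\delta\beta,\,2\bar F(u)\}\,du\le C\delta^{1-1/\alpha}\beta^{-1/\alpha}\le C\delta^{1-1/\alpha}C_\beta,$$
where the last step uses $C_\beta\ge u_0$. For $A$ large, both conclusions hold with probability at least $1-\varepsilon/2$.

**Cost.** We have $E|G_0|\le n_0K\tau^{-\alpha}\le Ck$. The expected number of density evaluations is at most $(1+kKN)E|G_0|\le Ck^2r^m$. By Markov's inequality, it exceeds $2/\varepsilon$ times this bound with probability at most $\varepsilon/2$. Finally, $n_0\le Ckr^m$ and $r^m=\beta^{-m/(m+k\alpha)}$. ∎

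### 6.2 Proof of Theorem 2

Put $p=d-m$ and write $x=(x',x'')\in\mathbb R^p\times\mathbb R^m$, so that $L(x)=\|x'\|$. Fix the constants
$$\Gamma=4+\frac{16}{\alpha-1},\qquad H=\log\big(3\Gamma^{3\alpha/2}\big),\qquad\Delta_0=\max\Big\{\frac{2H}\alpha,\frac H{\alpha-1}\Big\}.$$

**The hard distributions.** Let $\ell:[0,\infty)\to[0,H]$ be continuous and piecewise linear, with $\ell(0)=0$ and $|\ell'|\le\alpha/2$. Define $S\ge1$ by
$$P(S>s)=s^{-\alpha}e^{\ell(\log s)}.$$
Its density, defined using right derivatives, satisfies $f_S(s)\asymp s^{-1-\alpha}$ uniformly in $\ell$.

For $b\in[0,1)^m$ and $2^j\le s<2^{j+1}$, let $b(s)=2^{-j}\lfloor2^jb\rfloor$ be the truncation of $b$ to $j$ binary digits. Then $\|sb(s)-sb\|\le2$. Given $S$, let $X'$ be uniform on the boundary of $[-S,S]^p$. Let $X''=Sb(S)+\xi$, where $\xi$ is independent and uniform on $[-10,10]^m$. The density of $X$ is
$$f_{b,\ell}(x)=\frac{f_S(s)}{p\,2^p\,20^m\,s^{p-1}}\ \mathbf 1\{s\ge1,\ \|x''-sb(s)\|\le10\},\qquad s=\|x'\|.$$
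The truncation ensures that even an exact density value at scale $s$ reveals only about $\log_2s$ digits of each coordinate of $b$.

We check Assumption 1 with $K\ge10$ large. Condition (i) follows from $L(X)=S$ and $\|X\|\le S+10$. For (iii), suppose $f_{b,\ell}(z)>0$ at $z=r(x+y)$. Then $\big\|z''-\|z'\|b\big\|\le12$. Dividing by $r\ge2$ and using $\|y\|\le1$ gives $\|x''-sb\|\le8$. Thus $s\ge\|x\|-8\ge2$ and $\|x''-sb(s)\|\le10$, so $f_{b,\ell}(x)\asymp s^{-p-\alpha}$. Since $\|z'\|\ge rs/2$,
$$r^{d+\alpha}f_{b,\ell}(z)\le Cr^mf_{b,\ell}(x).$$
This is (iii). For fixed $y'$, the set of $y''$ with $f_{b,\ell}(z)>0$ has volume at most $(20/r)^m$, which gives (ii).

**Two tails with different risks.** Put $u_\beta=\beta^{-1/\alpha}$ and let $\Delta_0\le\Delta\le\log u_\beta$. Suppose $\ell_0$ vanishes on $I=[\log u_\beta-\Delta,\log u_\beta+\Delta]$. Let $\ell_1$ be $\ell_0$ plus the symmetric tent of height $H$ with base $I$. Its slopes are at most $\alpha/2$ in absolute value.

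Under $\ell_0$, formula (1) at $u=u_\beta$ gives
$$C_{\beta/2}\le u_\beta+\frac{2u_\beta}{\alpha-1}\big(1+e^{H-(\alpha-1)\Delta}\big)\le\frac{\Gamma u_\beta}4.$$
Under $\ell_1$, we have $P(S>\Gamma u_\beta)\ge\beta e^H\Gamma^{-3\alpha/2}=3\beta$, so $v_{2\beta}>\Gamma u_\beta$. No output is acceptable under both.

**How far $k$ rounds reach.** Consider an algorithm of cost $n\ge1$. Let $s_0$ and $\lambda$ be the least powers of two with
$$ne^Hs_0^{-\alpha}\le\tfrac1{20},\qquad n(24/\lambda)^m\le\tfrac1{20},$$
and put $s_i=s_0\lambda^i$. For a constant $C_0$ independent of $k$,
$$s_k\le(C_0n)^{(m+k\alpha)/(m\alpha)}.\tag{5}$$
Draw $b$ uniformly. We claim that if $s_k\le e^{-\Delta}u_\beta$, the runs under $\ell_0$ and $\ell_1$ can be coupled to agree with probability at least $9/10$.

Use the same $b$, seed, directions $X'/S$ and noises $\xi$ in both runs. Generate the values of $S$ by inversion from the same uniforms. With probability at least $19/20$, all these values are below $s_0$, and the two samples then coincide. Condition on such an outcome of all the randomness other than $b$. The samples now depend on $b$ only through $b(s_0)$.

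Define a *censored run* in which every query of batch $i$ with $\|x'\|\ge s_i$ is answered by zero, and all other queries are answered correctly. This run is the same under $\ell_0$ and $\ell_1$. Its answers in batch $i$ use only the digits $b(s_i)$. By induction, its queries in batch $i$ depend on $b$ only through $b(s_{i-1})$.

Given $b(s_{i-1})$, the vector $b$ is uniform on a cube of side $1/s_{i-1}$. The zero answer to a censored query $x$ can be wrong only if
$$\big\|\,b-x''/\|x'\|\,\big\|\le12/s_i.$$
This has conditional probability at most $(24/\lambda)^m$. There are at most $n$ queries, so some censored answer is wrong with probability at most $1/20$. If none is wrong, both true runs equal the censored run. This proves the claim.

Whenever the runs agree, at least one output is unacceptable. The failure probability, averaged over $b$ and over a fair choice between $\ell_0$ and $\ell_1$, is therefore at least $9/20$.

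**Proof of (a).** Take $\ell_0=0$ and $\Delta=\Delta_0$. If $n\le c\beta^{-m/(m+k\alpha)}$ and $C_0c\le1$, then (5) gives $s_k\le(C_0c)^{1/\alpha}u_\beta$. For $c$ small the claim applies, and some $f_{b,\ell}$ has failure probability at least $9/20>1/3$.

For the logarithmic bound, suppose $n\le c\log(1/\beta)$. Use the same coupling, but censor only the queries with $\|x'\|\ge s_*=e^{-\Delta_0}u_\beta$. For small $\beta$ we have $s_*\ge s_0$. Condition also on $b(s_0)$. Each uncensored query has at most two possible answers as $b$ varies, so at most $2^n$ query points can arise. The probability of a wrong censored answer is thus at most $2^n(24s_0/s_*)^m$. This is below $1/20$ when $c$ and $\beta$ are small, and we conclude as before.

**Proof of (b).** By (5), $s_k=o(u_\beta)$. Put $\Delta_j=\Delta_0+j$. Choose $\beta_j\to0$ so rapidly that the corresponding intervals $I_j$ are disjoint and $s_k\le e^{-\Delta_j}u_{\beta_j}$ at level $\beta_j$. Form $\ell$ by including the tent on each $I_j$ independently with probability $1/2$, and draw $b$ uniformly.

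Let $\pi_j(b,\ell)$ be the failure probability at level $\beta_j$. Conditioning on all the other tents, the claim gives $E\pi_j\ge9/20$. By the reverse Fatou lemma, $E\limsup_j\pi_j\ge9/20$. Some pair $(b,\ell)$ therefore has $\pi_j>1/3$ infinitely often.

For this pair, $\ell'(s)\to0$ as $s\to\infty$, so the tail of $S$ is regularly varying. Also, $X$ differs by a bounded vector from $S\,(X'/S,b)$, and $X'/S$ is independent of $S$. Hence $X$ is multivariate regularly varying. ∎

### 6.3 Proof of Theorem 3

The Cauchy–Schwarz inequality gives, for every Borel set $B$,
$$R_\beta\ge\frac{(E[g(X);X\in B])^2}{\beta\,E[g(X)^2]\;Q(B)}.\tag{6}$$
We shall choose $B$ so that any point of $B$ identifies the unknown parameter accurately. The next lemma limits how often this can be done from one sample.

**Lemma 1** Let $X=(X_1,U)$ have law $P_\theta$, $\theta\in[0,1]^m$. Suppose the law of $X_1$ does not depend on $\theta$, and the conditional density of $U$ is at most $\bar p(u,X_1)$ for all $\theta$. Every randomized estimator $\hat\theta(X)$ satisfies
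$$\int P_\theta(\|\hat\theta-\theta\|\le\delta)\,d\theta\le E\min\Big\{1,\ (2\delta)^m\int\bar p(u,X_1)\,du\Big\}.$$

*Proof.* Condition on $X_1$ and the seed. The conditional version of the left side is at most one. It is also at most $\iint\bar p(u,X_1)\mathbf 1\{\|\hat\theta(X_1,u)-\theta\|\le\delta\}\,d\theta\,du$, and the indicator integrates over $\theta$ to at most $(2\delta)^m$. ∎

Write $m=d-1$, $v=v_\beta\asymp\beta^{-1/\alpha}$ and $x=(x_1,u)$. Let $\nu=0$ for VaR and $\nu=1$ for CVaR. Since $\alpha>2$, we have $Eg^2\asymp\beta v^{2\nu}$.

**Proof of (a).** Choose $w_0$ with $P(|W_2|\le w_0)\ge1/2$, and set
$$B_b=\{x:\ x_1>2v,\ \|u-bx_1\|\le w_0\}.$$
Then $E[g;B_b]\ge c\beta v^\nu$, so (6) gives $R_\beta\ge c/Q_b(B_b)$, where $Q_b$ is the law of $Z$ under loading $b$.

If $Z\in B_b$, the estimator $(Z_2,\ldots,Z_d)/Z_1$ is within $w_0/(2v)$ of $b$. For $b_j\in[0,1]$,
$$f_W(u_j-b_jx_1)\le C\big(1+(|u_j|-|x_1|)^+\big)^{-1-\alpha},$$
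and the right side has integral at most $C(1+|x_1|)$. Lemma 1 yields
$$\int Q_b(B_b)\,db\le C\,E\min\Big\{1,\frac{(1+|W_1|)^m}{v^m}\Big\}\le Cv^{-m}\int_0^v(1+s)^{m-1-\alpha}ds+Cv^{-\alpha}\le\frac C{\psi(\beta)}.$$
Markov's inequality proves the first assertion. The second follows from the Borel–Cantelli lemma with $\beta=2^{-j}$ and $\varepsilon=j^{-2}$.

**Proof of (b).** Under $T_*$ we have $q\ge f/2$, so $R_\beta\le2/\beta$. It remains to treat $m<\alpha$. Fix $0<\varepsilon<2\alpha-m-2$. Write $x$ in terms of the independent coordinates $w$, a change of variables with Jacobian one. Then
$$1/q(x)\le2/q_*(x)\le C\prod_{j=1}^d(1+|w_j|)^{d+\varepsilon}.$$
Since $\int f_W(s)^2(1+|s|)^{d+\varepsilon}ds<\infty$,
$$\int\frac{g^2f^2}q\le C\int_v^\infty s^{2\nu-2-2\alpha+d+\varepsilon}\,ds\le Cv^{2\nu-2\alpha+m+\varepsilon}.$$
Hence $R_\beta\le Cv^{m+\varepsilon}$. Let $\varepsilon\to0$. ∎

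### 6.4 Proof of Theorem 4

Put $\sigma^2=1-\varrho^2$ and $t=\log(1/\beta)=v_\beta$. For both choices of $g$, we have $\beta\le Eg^2\le2\beta$. Let $y,z$ be the values of $Y,V$ corresponding to $x$. Since $\bar\Phi(y)\le e^{-y^2/2}$ for $y\ge0$,
$$y\le\sqrt{2x_1}.\tag{7}$$
On $\{x_1>0,\ x_2>a\}$, the density is
$$f(x)=e^{-x_1-(x_2-a)}\chi(y,z),\qquad\chi(y,z)=\frac{\varphi((z-\varrho y)/\sigma)}{\sigma\varphi(z)}=\frac{\varphi((y-\varrho z)/\sigma)}{\sigma\varphi(y)}.\tag{8}$$

Define $w$ by $\bar\Phi(w)=\beta/e$, so that $w^2\sim2t$. For fixed $\lambda>\varrho$, put
$$\delta=-\log\Phi(\lambda w)=\beta^{\lambda^2+o(1)},\qquad B_a=\{t+1<x_1\le2t,\ 0<x_2-a\le\delta\}.$$
The first condition in $B_a$ has probability of order $\beta$ and implies $Y>w$. The second says that $V\ge\lambda w$. Since $V-\varrho Y$ is $N(0,\sigma^2)$ and independent of $Y$, we get $P(B_a)\ge c\beta\,\bar\Phi((\lambda-\varrho)w/\sigma)$. Also $g\ge1$ on $B_a$. Writing $Q_a$ for the law of $Z$ under shift $a$, (6) gives
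$$R_\beta\ge\frac{\beta^{2(\lambda-\varrho)^2/\sigma^2+o(1)}}{Q_a(B_a)}.\tag{9}$$

**Proof of (a).** If $Z\in B_a$, then $|Z_2-a|\le\delta$. By the last expression in (8), the conditional density of $X_2$ is at most $\sigma^{-1}e^{Y^2/2}e^{-(u-1)^+}\mathbf 1\{u>0\}$. Apply Lemma 1 and split the expectation at $|Y|=\lambda w$:
$$\int_0^1Q_a(B_a)\,da\le E\min\{1,\,4\delta\sigma^{-1}e^{Y^2/2}\}\le C\delta w+2\bar\Phi(\lambda w)=\beta^{\lambda^2+o(1)}.$$
Markov's inequality, the Borel–Cantelli lemma along $\beta=2^{-j}$, and (9) show that, for almost every $a$,
$$\gamma\ge\lambda^2-2(\lambda-\varrho)^2/\sigma^2.$$
At $\lambda=2\varrho/(1+\varrho^2)$, the right side equals $\gamma_*:=2\varrho^2/(1+\varrho^2)$.

**Proof of (b).** We have $g^2/q\le C(1+x_1)^5(1+x_2)^3$ and $e^{-(x_2-a)}|dx_2|=\varphi(z)|dz|$. For $x_1>t\ge\log2$, a Gaussian integral and (7) give
$$\int_a^\infty(1+x_2)^3e^{-2(x_2-a)}\chi^2\,dx_2\le C\int\chi(y,z)^2\varphi(z)\,dz\le C\exp\Big(\frac{\varrho^2y^2}{1+\varrho^2}\Big)\le Ce^{\gamma_*x_1}.$$
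Therefore
$$R_\beta\le C\beta^{-2}\int_t^\infty(1+x_1)^5e^{-(2-\gamma_*)x_1}\,dx_1=\beta^{-\gamma_*+o(1)}.$$

**Proof of (c).** For small $\beta$, we have $r_\beta\ge1$ and $t/r_\beta>\delta$. Suppose $T(X)\in B_0$. The exponents in (2) lie in $[0,1]$, so $X_2\le\delta$ and $X_1\ge t/r_\beta$. Thus $X_1$ is the larger coordinate, and $T_1(X)=r_\beta X_1\le2t$.

By (7), $Y\le2\sqrt{t/r_\beta}=o(w)$, whereas $V\ge\lambda w$. Hence
$$Q_0(B_0)\le P\big(V-\varrho Y\ge(\lambda-o(1))w\big)=\beta^{\lambda^2/\sigma^2+o(1)}.$$
Taking $\lambda=2\varrho$ in (9) gives $R_\beta\ge\beta^{-2\varrho^2/\sigma^2+o(1)}$. If $\varrho^2>1/3$, the variance ratio is at least $\beta(R_\beta-1)\to\infty$. ∎
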